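# Elicitable risk measures on the lognormal family

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical obstructions to the elicitability of a risk measure rest on mixtures, and say nothing about a model that contains none. We determine which distortion risk measures are elicitable on the lognormal family when both parameters are unknown. Under a weak moment condition on its weighting measure, a distortion risk measure is elicitable for volatilities below $\sigma_0$ if and only if an associated moment generating function has no complex zero in a lemniscate lobe of length $\sigma_0$. If there is no such zero, we construct a scale invariant and accuracy rewarding score. If there is one, no strictly consistent score exists, however irregular. In particular, for tail probabilities below one half, the Conditional Value-at-Risk of a long lognormal position is elicitable by itself on the whole family. That of a short position is elicitable exactly up to a finite critical volatility, which is larger than 6 and is determined by the complex zeros of the normal distribution function.

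**Key-words:** Elicitability, domain of elicitability, CVaR, distortion risk measures, shortfall risk measures, heat equation.

**JEL classification:** C13, C44, D81.

## 1 Introduction

A risk measure is elicitable when a forecaster who wants a low expected penalty does best by reporting its true value. In the formulation of Gneiting (2011), a functional $T$ is elicitable on a class of distributions $\mathcal M$ if, for some score $S$,

$$T(F)=\arg\min_x\int S(x,y)\,\mathrm dF(y)\qquad\text{for all }F\in\mathcal M .$$

Competing forecasts can then be ranked by their average realized scores. The property depends on $\mathcal M$ as much as on $T$, and Bellini and Bignozzi (2015) make this explicit by speaking of the *domain of elicitability* of a functional.

On the class of all compactly supported distributions, few risk measures are elicitable. Building on Weber (2006), Bellini and Bignozzi (2015) showed under mild conditions on $S$ that the monetary ones are shortfall risk measures and that the coherent ones are expectiles. Of the latter, only the expected loss is comonotone; see also Ziegel (2016) and Delbaen et al. (2016). Among distortion risk measures, only the mean and the quantiles survive (Wang and Ziegel, 2015; Kou and Peng, 2016). In particular Conditional Value-at-Risk (CVaR), also called Expected Shortfall, is excluded. All these results use the observation of Osband (1985) that an elicitable functional has level sets that are convex under mixtures. For continuous functionals on convex classes this is essentially the only obstruction (Lambert et al., 2008; Steinwart et al., 2014).

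A parametric model usually contains no nontrivial mixture of its members, so these theorems do not tell us whether CVaR is elicitable on it. The standard positive results either add Value-at-Risk (VaR) to the report (Fissler and Ziegel, 2016; Fissler et al., 2024) or hold it fixed (Emmer et al., 2015). Wang and Yu (2026) use time-series models for the related task of testing CVaR forecasts without VaR forecasts. On a location-scale family with a fixed positive density the question is trivial, because there CVaR is a quantile at a fixed level. The difficulty begins when the shape of the distribution is unknown.

We solve the problem for the lognormal family, that is, for the laws of $e^{\mu+\sigma Z}$ with $Z$ standard normal. These describe a Black–Scholes asset with unknown drift and volatility, and are also a standard model for insurance claims. Consider a distortion functional

$$T_\nu(F)=\int_0^1F^{-1}(u)\,\nu(\mathrm du),$$

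where the probability measure $\nu$ integrates $(u(1-u))^{-\delta}$ for some $\delta>0$. On a lognormal law it takes the value $e^\mu c_\nu(\sigma)$, where $c_\nu$ is an entire function. Define

$$\sigma_*(\nu):=\inf\Big\{(\operatorname{Re}\zeta^{-2})^{-1/2}:\ c_\nu(\zeta)=0,\ |\arg\zeta|<\pi/4\Big\}\in(0,\infty],\tag{1.1}$$

with $\inf\emptyset=\infty$. Our main result, Theorem 4.1, is the following equivalence:

*$T_\nu$ is elicitable on the lognormal laws with $\mu\in\mathbb R$ and $\sigma_1<\sigma<\sigma_0$ if and only if $\sigma_0\leqslant\sigma_*(\nu)$.*

In the positive case the score meets the requirements of Bellini and Bignozzi (2015) and is accuracy rewarding. In the negative case nothing is assumed about the dependence of the score on the forecast, not even measurability.

Thus every such distortion functional is elicitable at small volatilities. For $\mathrm{CVaR}_\alpha$ with $\alpha<1/2$, Theorem 4.2 gives $\sigma_*=\infty$ for a long position and $6<\sigma_*<\infty$ for a short one. So in this model CVaR forecasts can be ranked without any auxiliary report, at all volatilities of practical interest. For a short position this is nevertheless impossible on the full family.

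The proofs use the fact that normal expectations solve the heat equation. To construct a score, we need a solution that has strictly increasing initial data and vanishes on a prescribed curve. Solutions with data on an analytic curve are classical, and our contour integral uses the kernel of Hill (1967). The additional point is that the free function in this integral can be chosen to make the initial data increasing. Zero curves of solutions of the heat equation also underlie the method of images (Lerche, 1986), and the use of complex analysis to eliminate nuisance parameters goes back to Linnik (1968). For the converse, we prove a form of Osband's principle that needs no smoothness of the score. We then show that the resulting solution cannot vanish on a curve with a logarithmic singularity.

Section 2 fixes the notation. Section 3 treats translation invariant functionals on the normal family, and Section 4 applies the results to distortion risk measures.

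## 2 Notations and basic definitions

We write $Z$ for a standard normal variable and $\Phi$ for its distribution function, regarded as an entire function. For a nonempty open interval $I\subseteq(0,\infty)$, let $\mathcal N(I)$ and $\mathcal L(I)$ be the classes of laws of $\mu+\sigma Z$ and of $e^{\mu+\sigma Z}$, with $\mu\in\mathbb R$ and $\sigma\in I$. We call $\sigma$ the volatility. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** Let $\mathcal M$ be a class of distributions on an interval $O$, and let $T$ map $\mathcal M$ into an interval $J$. A *score* is a function $S:J\times O\to\mathbb R$, Borel in its second argument, such that $S(x,\cdot)-S(x',\cdot)$ is $F$-integrable for all $x,x'\in J$ and $F\in\mathcal M$. It is *strictly consistent* with $T$ if

$$e_F(x):=\int[S(x,y)-S(T(F),y)]\,\mathrm dF(y)>0\qquad\text{for all }F\in\mathcal M,\ x\neq T(F).$$

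If such a score exists, $T$ is *elicitable* on $\mathcal M$. The score is *accuracy rewarding* if each $e_F$ decreases to the left of $T(F)$ and increases to its right.

**Definition 2.2.** Let $J=O$. A score is *regular* if:

a) it is nonnegative and vanishes exactly when $x=y$;

b) it is continuous in $x$, decreasing in $x$ for $x<y$ and increasing in $x$ for $x>y$;

c) each $S(x,\cdot)$ is integrable under every $F\in\mathcal M$.

These are the conditions imposed by Bellini and Bignozzi (2015). Their construction of regular scores for shortfall risk measures carries over to normal laws under a growth restriction.

**Definition 2.3.** Let $\sigma_0\in(0,\infty]$. A *$\sigma_0$-loss* is a continuous, strictly increasing function $\ell:\mathbb R\to\mathbb R$ such that $\ell(0)=0$ and

$$\sup_y|\ell(y)|\,e^{-y^2/(2\sigma^2)}<\infty\qquad\text{for every }\sigma\in(0,\sigma_0).$$

We put $\Lambda(y):=\int_0^y\ell(v)\,\mathrm dv$.

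**Lemma 2.1.** *Let $\ell$ be a $\sigma_0$-loss, and suppose that $\int\ell(y-T(F))\,\mathrm dF(y)=0$ for all $F\in\mathcal N((0,\sigma_0))$. Then $S(x,y)=\Lambda(y-x)$ is regular, accuracy rewarding and strictly consistent with $T$ on this class.*

*Proof.* The function $\Lambda$ is strictly convex, with minimum $\Lambda(0)=0$. By the growth condition the expected score is finite and can be differentiated under the integral. It is strictly convex in $x$, and its derivative $-\int\ell(y-x)\,\mathrm dF(y)$ vanishes at $T(F)$. □

For $\sigma_0\in(0,\infty]$ we define the *lobe*

$$L(\sigma_0):=\{\sigma\in\mathbb C:\ \operatorname{Re}\sigma>0,\ \operatorname{Re}\sigma^{-2}>\sigma_0^{-2}\}.$$

For finite $\sigma_0$ it is the interior of the right half of the lemniscate $|\sigma|^2=\sigma_0^2\cos(2\arg\sigma)$, while $L(\infty)$ is the sector $|\arg\sigma|<\pi/4$. The map $\sigma\mapsto\sigma^{-2}$ takes $L(\sigma_0)$ conformally onto a half-plane.

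Throughout, $\nu$ is a probability measure on $(0,1)$ with

$$\int_0^1(u(1-u))^{-\delta}\,\nu(\mathrm du)<\infty\qquad\text{for some }\delta>0.\tag{2.1}$$

This holds, for example, if $\nu$ has a bounded density or compact support in $(0,1)$. Let $W=\Phi^{-1}(U)$, where $U$ has law $\nu$. Since $\Phi(-|w|)\leqslant e^{-w^2/2}$, we have $\mathbb E[e^{\delta W^2/2}]<\infty$. Hence

$$c_\nu(\sigma):=\mathbb E[e^{\sigma W}]\quad\text{is entire},\qquad c_\nu(0)=1,\qquad|c_\nu(\sigma)|\leqslant Ce^{C|\sigma|^2}.\tag{2.2}$$

If $F$ is the law of $e^{\mu+\sigma Z}$, then $T_\nu(F)=e^\mu c_\nu(\sigma)$.

The number $\sigma_*(\nu)$ in (1.1) is positive, because $c_\nu$ has no zeros near the origin and $(\operatorname{Re}\zeta^{-2})^{-1/2}\geqslant|\zeta|$. By definition, $c_\nu$ has no zero in $L(\sigma_0)$ if and only if $\sigma_0\leqslant\sigma_*(\nu)$.

## 3 Elicitability on the normal family

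On normal laws, a translation invariant functional has the form

$$T_g\big(N(\mu,\sigma^2)\big)=\mu+g(\sigma).$$

We first give a condition under which $T_g$ agrees with a shortfall.

**Definition 3.1.** A function $g:(0,\sigma_0)\to\mathbb R$ is *admissible* if it has a holomorphic extension to $L(\sigma_0)\cup\{|\sigma|<r\}$ for some $r>0$, with $g(0)=0$, and if for some integer $p\geqslant1$

$$|g(\sigma)|\leqslant C+C(\operatorname{Re}\sigma^{-2}-\sigma_0^{-2})^{-p},\qquad\sigma\in L(\sigma_0).\tag{3.1}$$

**Theorem 3.1.** *Let $\sigma_0\in(0,\infty]$ and let $g$ be admissible. Then there is a $\sigma_0$-loss $\ell$ such that*

$$\mathbb E[\ell(\sigma Z-g(\sigma))]=0\qquad\text{for all }\sigma\in(0,\sigma_0).\tag{3.2}$$

*In particular, $T_g$ is elicitable on $\mathcal N((0,\sigma_0))$ with a regular, accuracy rewarding score.*

*Proof.* By Lemma 2.1 it is enough to construct $\ell$.

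*Step 1: definition of $\ell$.* Put $s_0=\sigma_0^{-2}$ and $R=2s_0+8/r^2$. Using the principal square root, define

$$B(z):=(s_0+z)\,g\big((s_0+z)^{-1/2}\big),\qquad z\in\Omega:=\{\operatorname{Re}z>0\}\cup\{|\operatorname{Im}z|>R\}.$$

If $|z|>R$, then $|s_0+z|^{-1/2}<r/2$. So $B$ is holomorphic on $\Omega$, and it is real on $(0,\infty)$. From $g(0)=0$ and (3.1) we get

$$\begin{aligned}|B(z)|&\leqslant C|z|^{1/2}&&\text{if }z\in\Omega,\ |z|>R,\\|B(z)|&\leqslant C\big(|z|^{1/2}+(\operatorname{Re}z)^{-p}\big)&&\text{if }\operatorname{Re}z>0.\end{aligned}\tag{3.3}$$

Let $q=2p+1$, let $M\geqslant3$ be an integer to be chosen in Step 3, and set

$$P(z):=z^{-M}\exp(Mz^{-q}).$$

Let $\Gamma(a,h)$ be the positively oriented boundary of the half-strip $\{\operatorname{Re}z\leqslant a,\ |\operatorname{Im}z|\leqslant h\}$. For $a>0$ and $h>R$ define

$$K(y):=\frac1{2\pi i}\int_{\Gamma(a,h)}P(z)\exp\Big\{\tfrac12(s_0+z)y^2+B(z)y\Big\}\,\mathrm dz,\qquad\ell(y):=\operatorname{sgn}(y)K(y).\tag{3.4}$$

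On the half-lines $z=a-v\pm ih$, $v\geqslant0$, we use (3.3) and the inequality $-vy^2/2+C|y|\sqrt v\leqslant C^2/2$. On the vertical side $B$ is bounded. Along the whole contour we therefore have

$$\Big|\exp\Big\{\tfrac12(s_0+z)y^2+B(z)y\Big\}\Big|\leqslant C\exp\Big\{\tfrac12(s_0+a)y^2+C_{a,h}|y|\Big\}.\tag{3.5}$$

Since $P(z)=O(|z|^{-3})$ at infinity, $K$ is continuously differentiable and may be differentiated under the integral. It is real by symmetry, and by Cauchy's theorem it does not depend on $a$ or $h$. As $a>0$ is arbitrary, (3.5) gives the growth condition of Definition 2.3.

If a function is holomorphic on and outside $\Gamma(a,h)$ and is $O(|z|^{-2})$ there, its integral along $\Gamma(a,h)$ is zero, as one sees by closing the contour with large circular arcs. Applied to $P$, this gives $K(0)=0$. So $\ell$ is continuous.

*Step 2: proof of (3.2).* Fix $\sigma\in(0,\sigma_0)$ and put $z_1=\sigma^{-2}-s_0>0$. The density of $\sigma Z-g(\sigma)$ is proportional to $\exp\{-\frac12(s_0+z_1)y^2-B(z_1)y\}$. Take $a<z_1$. By (3.5) and Fubini's theorem, the expectation in (3.2) is a multiple of

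$$\int_{\Gamma(a,h)}P(z)\,Q\big(B(z)-B(z_1),\,z_1-z\big)\,\mathrm dz,\tag{3.6}$$

where

$$Q(\beta,\tau):=\int_{\mathbb R}\operatorname{sgn}(y)\,e^{\beta y-\tau y^2/2}\,\mathrm dy,\qquad\operatorname{Re}\tau>0.$$

Integration by parts gives $\tau\,\partial_\beta Q=\beta Q+2$, and $Q(0,\tau)=0$. Hence

$$Q(\beta,\tau)=\frac{2\beta}\tau\int_0^1\exp\Big\{\frac{\beta^2(1-v^2)}{2\tau}\Big\}\,\mathrm dv.$$

The difference quotient $d(z)=(B(z)-B(z_1))/(z-z_1)$ is holomorphic on $\Omega$, and

$$Q\big(B(z)-B(z_1),\,z_1-z\big)=-2d(z)\int_0^1\exp\Big\{\tfrac12(z_1-z)\,d(z)^2(1-v^2)\Big\}\,\mathrm dv.$$

The right side is holomorphic on all of $\Omega$, including at $z_1$. It is bounded at infinity, because $d(z)=O(|z|^{-1/2})$ by (3.3). So (3.6) vanishes, by the observation at the end of Step 1.

*Step 3: monotonicity.* It remains to choose $M$ so that $K'(y)$ has the sign of $y$ for every $y\neq0$. We use the saddle point method. In this step all constants, including implied ones, are independent of $y$ and $M$.

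Given $y\ne0$, let $\varepsilon>0$ be the unique solution of $\varepsilon y^2/2=M(1+q\varepsilon^{-q})$, and put

$$n:=M(1+\varepsilon^{-q}),\qquad\theta:=\frac{\varepsilon^{-q}}{1+\varepsilon^{-q}},\qquad H:=2+\frac R\varepsilon.$$

Then

$$n\geqslant M,\qquad2n\leqslant\varepsilon y^2\leqslant2qn,\qquad H+\varepsilon^{-q}\leqslant Cn/M.\tag{3.7}$$

The substitution $z=\varepsilon w$ gives

$$P(z)\exp\{\tfrac12zy^2+B(z)y\}=\varepsilon^{-M}e^{n\Psi(w)},\qquad\Psi:=\psi+\eta,$$

where

$$\psi(w):=\theta(w^{-q}+qw)+(1-\theta)(w-\log w),\qquad\eta(w):=\frac{yB(\varepsilon w)}n.$$

We first show that $\eta$ is small. By (3.7), $|y|/n\leqslant C(\varepsilon n)^{-1/2}$. Since $p+\frac12=\frac q2$, (3.3) yields

$$|\eta(w)|\leqslant Cn^{-1/2}\big(|w|^{1/2}+\varepsilon^{-q/2}\big)$$

whenever $\operatorname{Re}w\geqslant\frac12$ or $|\operatorname{Im}w|=H$. Using (3.7) again, for $\xi\in[\frac12,\frac32]$ we obtain

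$$\begin{aligned}|\eta(\xi+i\tau)|&\leqslant CM^{-1/2}&&\text{for }|\tau|\leqslant H,\\|\eta(\xi-v\pm iH)|&\leqslant CM^{-1/2}(1+\sqrt v)&&\text{for }v\geqslant0.\end{aligned}\tag{3.8}$$

By Cauchy's estimates, the first three derivatives of $\eta$ are $O(M^{-1/2})$ on the disc $|w-1|\leqslant\frac14$. On that disc $\psi'''$ is bounded, while $\psi'(1)=0$ and $1\leqslant\psi''(1)\leqslant q(q+1)$. Moreover $\Psi$ is real on the positive axis. For large $M$ it therefore has a real critical point $w_*=1+O(M^{-1/2})$, with $\frac12\leqslant\Psi''(w_*)\leqslant C$.

In (3.4) we take the contour $\Gamma(\varepsilon w_*,\varepsilon H)$. Differentiation gives

$$K'(y)=y\,(s_0+\varepsilon)\,\varepsilon^{1-M}e^{s_0y^2/2+n\Psi(w_*)}\;\mathcal I,$$

where

$$\mathcal I:=\frac1{2\pi i}\int_{\Gamma(w_*,H)}A(w)\,e^{n(\Psi(w)-\Psi(w_*))}\,\mathrm dw,\qquad A(w):=\frac{s_0+\varepsilon w}{s_0+\varepsilon}+\frac{n\,\eta(w)}{(s_0+\varepsilon)y^2}.$$

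The number $\mathcal I$ is real, and we must show that it is positive. By (3.7), $|A(w)-1|\leqslant|w-1|+|\eta(w)|$.

There is a constant $\tau_0\in(0,\frac18]$ such that, for $|\tau|\leqslant\tau_0$,

$$\Psi(w_*+i\tau)-\Psi(w_*)=-\tfrac12\Psi''(w_*)\tau^2+O(|\tau|^3)$$

has real part at most $-\tau^2/8$. On this central segment the integrand differs from $e^{-n\Psi''(w_*)\tau^2/2}$ by at most

$$C\big(M^{-1/2}+|\tau|+n|\tau|^3\big)e^{-n\tau^2/8}.$$

So the segment contributes $(2\pi n\Psi''(w_*))^{-1/2}(1+O(M^{-1/2}))$ to $\mathcal I$.

On the rest of the contour we have $|w|^2\geqslant w_*^2+\tau_0^2$ and $v:=w_*-\operatorname{Re}w\geqslant0$. Hence, for a constant $\kappa>0$,

$$\operatorname{Re}\psi(w)-\psi(w_*)\leqslant\theta\big(|w|^{-q}-w_*^{-q}\big)-(1-\theta)\log\frac{|w|}{w_*}-v\leqslant-\kappa-v.$$

By (3.8), for large $M$ this gives $\operatorname{Re}\Psi(w)-\Psi(w_*)\leqslant-(\kappa+v)/2$. Also $|A(w)|\leqslant C(n+v)$, and the vertical side has length at most $Cn$. So the rest of the contour contributes $O(n^2e^{-\kappa n/2})$. Since $n\geqslant M$,

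$$\mathcal I=(2\pi n\Psi''(w_*))^{-1/2}\big(1+O(M^{-1/2})\big)$$

uniformly in $y\neq0$. For large $M$ this is positive, and then $\ell$ is strictly increasing. □

**Remark 3.1.** The choice of $M$ and the constants in (3.5) depend only on $\sigma_0$, $r$, $p$, the constant in (3.1), and a bound for $|g|$ on $\{|\sigma|\leqslant r/2\}$.

**Example 3.1.** Every real polynomial $g$ with $g(0)=0$ is admissible with $\sigma_0=\infty$, because $|\sigma|\leqslant(\operatorname{Re}\sigma^{-2})^{-1/2}$ on $L(\infty)$. For instance, $\mu+a\sigma+b\sigma^2$ agrees with a shortfall on all normal laws, for any real $a$ and $b$.

We turn to necessary conditions. For $\bar\sigma\in(0,\infty)$ let

$$D:=\{t\in\mathbb C:\operatorname{Re}(1/t)>\bar\sigma^{-2}\}.$$

This is the open disc with diameter $(0,\bar\sigma^2)$, and $\sigma\mapsto\sigma^2$ maps $L(\bar\sigma)$ conformally onto it. Let $\mathcal H(\bar\sigma)$ be the space of holomorphic functions $u(\mu,t)$ on $\mathbb C\times D$ such that $\partial_tu=\frac12\partial_\mu^2u$ and

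$$|u(\mu,t)|\leqslant Ce^{C|\mu|^2}\qquad\text{locally uniformly in }t\in D.\tag{3.9}$$

Osband's principle relates the derivative of a smooth expected score to an identification function (see Gneiting, 2011; Fissler and Ziegel, 2016). In the next result, translation invariance takes the place of smoothness.

**Proposition 3.1.** *Let $g:I\to\mathbb R$ be any function and let $\bar\sigma\in I$. If $T_g$ is elicitable on $\mathcal N(I)$, then there is a nonzero $u\in\mathcal H(\bar\sigma)$ such that*

$$u(-g(\sigma),\sigma^2)=0\qquad\text{for all }\sigma\in I\text{ with }\sigma<\bar\sigma.\tag{3.10}$$

*Proof.* Let $S$ be strictly consistent. After subtracting $S(0,y)$, we may assume that

$$\|S_x\|:=\int|S(x,y)|\,e^{-y^2/(2\bar\sigma^2)}\,\mathrm dy<\infty\qquad\text{for all }x\in\mathbb R.$$

The expected score

$$h_x(\mu,t):=(2\pi t)^{-1/2}\int S(x,y)\,e^{-(y-\mu)^2/(2t)}\,\mathrm dy$$

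belongs to $\mathcal H(\bar\sigma)$. Indeed, completing the square gives $|h_x|\leqslant C\|S_x\|e^{C|\mu|^2}$, locally uniformly in $t$.

By Baire's theorem, for some integer $N$ the set $X=\{x:\|S_x\|\leqslant N\}$ is dense in an interval $[a,b]$ with $a<b$. We may take $a,b\in X$. The functions $h_x$ with $x\in X$ satisfy (3.9) with common constants. By Cauchy's estimates, so do their first two derivatives in $\mu$.

Consider a sequence of partitions $a=x_0<\dots<x_m=b$ by points of $X$, with mesh tending to zero. For each partition put $\Delta_i=h_{x_{i+1}}-h_{x_i}$ and

$$v_j(\mu,t):=\sum_{i=0}^{m-1}x_i^j\,\Delta_i(\mu+x_i,t),\qquad j=0,1,2,\dots$$

Summation by parts gives, with $t$ suppressed,

$$v_j(\mu)=x_{m-1}^jh_b(\mu+x_{m-1})-a^jh_a(\mu+a)-\sum_{i=1}^{m-1}\int_{x_{i-1}}^{x_i}\frac{\partial}{\partial x}\big[x^jh_{x_i}(\mu+x)\big]\,\mathrm dx.$$

With $\lambda=2\max(1,|a|,|b|)$ it follows that

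$$|v_j(\mu,t)|\leqslant C\lambda^je^{C|\mu|^2}\tag{3.11}$$

locally uniformly in $t$, with constants independent of $j$ and of the partition. By Montel's theorem and a diagonal argument, along a subsequence every $v_j$ converges locally uniformly to some $u_j\in\mathcal H(\bar\sigma)$.

We claim that each $u_j$ satisfies (3.10). Fix $\sigma\in I$ with $\sigma<\bar\sigma$, and put $k_i(\xi)=\Delta_i(\xi-g(\sigma),\sigma^2)$ and $\delta_i=x_{i+1}-x_i$. Consistency gives $k_i(x_i)\geqslant0\geqslant k_i(x_{i+1})$. By Taylor's formula,

$$0\leqslant k_i(x_i)/\delta_i\leqslant-k_i'(x_i)+C\delta_i.$$

The right sides add up to $-\partial_\mu v_0(-g(\sigma),\sigma^2)+C(b-a)$, which is bounded by (3.11). Therefore $\sum_ik_i(x_i)\leqslant C\max_i\delta_i$, and

$$v_j(-g(\sigma),\sigma^2)=\sum_ix_i^jk_i(x_i)\longrightarrow0.$$

This proves the claim.

It remains to see that some $u_j$ is nonzero. Expanding each $\Delta_i$ about $\mu+x_i$ gives

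$$h_b-h_a=\sum_i\Delta_i=\sum_{j\geqslant0}\frac{(-1)^j}{j!}\,\partial_\mu^jv_j.$$

Fix $(\mu,t)$. By (3.11) and Cauchy's estimate on a circle of radius $2\lambda$, the $j$-th term has modulus at most $C2^{-j}$, uniformly in the partition. So the identity also holds with $u_j$ in place of $v_j$. Strict consistency implies $h_b\neq h_a$, and hence $u_j\ne0$ for some $j$. □

**Proposition 3.2.** *Let $c$ be an entire function that is positive on $(0,\infty)$ and has a zero in $L(\bar\sigma)$. Let $u\in\mathcal H(\bar\sigma)$ satisfy $u(-\log c(\sigma),\sigma^2)=0$ on a nonempty open subinterval of $(0,\bar\sigma)$. Then $u=0$.*

*Proof.* The function $\tilde c(t)=c(\sqrt t)$ has a zero $t_*\in D$, of order $k$ say. On a small neighbourhood $V$ of $t_*$ we can write $\tilde c=\chi^k$, where $\chi$ maps $V$ conformally onto a disc centred at $0$ and $|t-t_*|\leqslant C|\chi(t)|$.

Continue $-\log\tilde c$ from the real interval to a point of $V\setminus\{t_*\}$, along a path in $D$ that avoids the zeros of $\tilde c$. By the identity theorem, the resulting branch $\gamma$ satisfies $u(\gamma(t),t)=0$. After multiplying $\chi$ by a root of unity, we have $\chi=e^{-\gamma/k}$ near the endpoint of the path. The function

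$$\tau(\mu):=\chi^{-1}(e^{-\mu/k})-t_*$$

is holomorphic on a right half-plane, and $u(\mu,t_*+\tau(\mu))$ vanishes on the open set of values taken by $\gamma$ near that endpoint. Hence, on the whole half-plane,

$$u(\mu,t_*+\tau(\mu))=0,\qquad|\tau(\mu)|\leqslant Ce^{-\operatorname{Re}\mu/k}.\tag{3.12}$$

Let $f=u(\cdot,t_*)$. By the heat equation, the Taylor coefficients of $u$ in $t$ at $t_*$ are $a_j=f^{(2j)}/(2^jj!)$. So it suffices to prove that $f=0$. For large $\operatorname{Re}\mu$, (3.12) reads

$$f(\mu)=-\sum_{j\geqslant1}a_j(\mu)\,\tau(\mu)^j.\tag{3.13}$$

Let $n$ be a large integer and put $m(\rho):=\max\{|f(\mu)|:|\mu-4n|\leqslant\rho\}$. Suppose that $|\mu-4n|\leqslant\rho\leqslant2n$, so that $|\tau(\mu)|\leqslant Ce^{-2n/k}$. For $j\leqslant n^2$, Cauchy's estimate in $\mu$ with radius $1/n$, together with $(2j)!/(2^jj!)\leqslant j^j$, gives

$$|a_j(\mu)|\leqslant n^{4j}\,m(\rho+1/n).$$

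For $j>n^2$, Cauchy's estimate in $t$ and (3.9) give $|a_j(\mu)|\leqslant C^{j}e^{Cn^2}$. Inserting both bounds in (3.13), for large $n$ we obtain

$$m(\rho)\leqslant e^{-n/k}\,m(\rho+1/n)+e^{-n^3/k},\qquad n\leqslant\rho\leqslant2n.$$

Iterating $n^2$ times yields $m(n)\leqslant e^{-n^3/k}(m(2n)+2)$. By (3.9), both $m(2n)$ and $m(25n)$ are at most $e^{Cn^2}$. Hadamard's three circles theorem now gives

$$m(5n)^2\leqslant m(n)\,m(25n)\leqslant e^{-n^3/k+Cn^2}\longrightarrow0.$$

The disc $|\mu-4n|\leqslant5n$ contains the disc $|\mu|\leqslant n$, so $f=0$. □

## 4 Elicitable distortion risk measures

We can now characterize elicitability on the lognormal family.

**Theorem 4.1.** *Let $\nu$ satisfy (2.1), and let $0\leqslant\sigma_1<\sigma_0\leqslant\infty$. The following are equivalent:*

*a) $T_\nu$ is elicitable on $\mathcal L((\sigma_1,\sigma_0))$;*

*b) $c_\nu$ has no zero in $L(\sigma_0)$, that is, $\sigma_0\leqslant\sigma_*(\nu)$;*

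*c) there is a $\sigma_0$-loss $\ell$ such that*

$$\int\ell\Big(\log\frac y{T_\nu(F)}\Big)\,\mathrm dF(y)=0\qquad\text{for all }F\in\mathcal L((0,\sigma_0));$$

*d) $T_\nu$ is elicitable on $\mathcal L((0,\sigma_0))$ with a regular, accuracy rewarding score on $(0,\infty)^2$ that depends only on $y/x$.*

*Proof.* Taking logarithms of forecasts and outcomes turns $T_\nu$ on $\mathcal L(I)$ into $T_g$ on $\mathcal N(I)$, with $g=\log c_\nu$.

a) ⇒ b). Suppose that $c_\nu$ has a zero in $L(\sigma_0)$. This zero lies in $L(\bar\sigma)$ for some $\bar\sigma\in(\sigma_1,\sigma_0)$. Proposition 3.1 gives a nonzero $u\in\mathcal H(\bar\sigma)$ with $u(-\log c_\nu(\sigma),\sigma^2)=0$ on $(\sigma_1,\bar\sigma)$. This contradicts Proposition 3.2.

b) ⇒ c). By Theorem 3.1 we only have to check that $g$ is admissible. For small $r$, the function $c_\nu$ has no zero in $L(\sigma_0)\cup\{|\sigma|<r\}$. This set is star-shaped about $0$, so $g$ extends holomorphically to it, with $g(0)=0$.

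To verify (3.1), put $G(z)=g((\sigma_0^{-2}+z)^{-1/2})$ for $\operatorname{Re}z>0$. Since $G$ tends to zero at infinity, it is bounded on $\{\operatorname{Re}z\geqslant1\}$. By (2.2),

$$\operatorname{Re}G(z)\leqslant C+C/\operatorname{Re}z.$$

If $\operatorname{Re}z=\varepsilon<1$, apply the Borel–Carathéodory inequality on the disc with centre $1+i\operatorname{Im}z$ and radius $1-\varepsilon/2$. It gives $|G(z)|\leqslant C\varepsilon^{-2}$. So (3.1) holds with $p=2$.

c) ⇒ d). By Lemma 2.1 we can take $S(x,y)=\Lambda(\log(y/x))$.

d) ⇒ a) is immediate. □

**Remark 4.1.** The lower endpoint $\sigma_1$ plays no role. An arbitrary strictly consistent score on a short interval of volatilities implies the existence of a regular one for all smaller volatilities.

Condition c) says that $T_\nu$ agrees, on the model, with a shortfall on the logarithmic scale. This is the correspondence between shortfalls and Orlicz premia used by Bellini et al. (2018), although we claim no convexity. So the link between elicitability and shortfalls found by Bellini and Bignozzi (2015) persists here, but it no longer excludes comonotone risk measures.

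We now consider CVaR. For a position with distribution $F$ it is defined by

$$\mathrm{CVaR}_\alpha(F)=-\frac1\alpha\int_0^\alpha F^{-1}(u)\,\mathrm du.$$

Let $Y$ be lognormal. The CVaR of the *long* position $Y$ is $-T_\nu$, evaluated at the law of $Y$, with $\nu$ uniform on $(0,\alpha)$. The CVaR of the *short* position $-Y$, or of an insurance claim $Y$, is $T_\nu$ with $\nu$ uniform on $(1-\alpha,1)$. Changing signs or subtracting a known initial price does not affect elicitability. With $z_\alpha=\Phi^{-1}(1-\alpha)$, the corresponding functions $c_\nu$ are

$$c_{\rm long}(\sigma)=\frac{e^{\sigma^2/2}}\alpha\,\Phi(-z_\alpha-\sigma),\qquad c_{\rm short}(\sigma)=\frac{e^{\sigma^2/2}}\alpha\,\Phi(\sigma-z_\alpha).\tag{4.1}$$

The zeros of $\Phi$ are well studied (Fettis et al., 1973). For completeness we prove the facts that we need.

**Lemma 4.1.** *The function $\Phi$ has infinitely many zeros. Each zero $w=\xi+i\eta$ satisfies $0<\xi<|\eta|$ and $\eta^2>3\pi/2$. Along the zeros, $|\eta|-\xi\to0$ as $|w|\to\infty$.*

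*Proof.* Write

$$\Phi(-w)=\frac{e^{-w^2/2}}{\sqrt{2\pi}}\,m(w),\qquad m(w):=\int_0^\infty e^{-wv-v^2/2}\,\mathrm dv.$$

For $\xi\geqslant0$,

$$\operatorname{Re}m(w)=\frac12\int_{\mathbb R}e^{-\xi|v|-v^2/2}e^{i\eta v}\,\mathrm dv>0,$$

because this is $\pi$ times the density at $\eta$ of the sum of $Z$ and an independent Cauchy variable with scale $\xi$. So $\Phi$ has no zeros in the closed left half-plane.

Let $w$ be a zero. It is not real, and by symmetry we may assume $\eta>0$. From $\Phi(-w)=1$ we get

$$\sqrt{2\pi}\,e^{w^2/2}=m(w).\tag{4.2}$$

Since $|m(w)|\leqslant\sqrt{\pi/2}$, comparing moduli gives $\xi<\eta$. The sine transform of a positive, strictly decreasing function is positive, so $\operatorname{Im}m(w)<0$ and $\arg m(w)\in(-\pi/2,0)$. Comparing arguments in (4.2) gives $\xi\eta>3\pi/2$. Hence $\eta^2>3\pi/2$.

If there were only finitely many zeros, Hadamard's factorization would give $\Phi=p_1e^{p_2}$ with polynomials $p_1,p_2$. The limit $\Phi(+\infty)=1$ would then force $|\Phi|$ to be constant on $\mathbb R$, which is false.

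Finally, two integrations by parts give $m(w)=1/w+O(|w|^{-2})$ for $\xi\geqslant0$. By (4.2), $\eta^2-\xi^2=2\log|w|+O(1)$ along the zeros. So $\eta-\xi\to0$. □

**Theorem 4.2.** *Let $0<\alpha<1/2$.*

*a) The $\mathrm{CVaR}_\alpha$ of a long position is elicitable on the whole lognormal family.*

*b) The $\mathrm{CVaR}_\alpha$ of a short position is elicitable on $\mathcal L((\sigma_1,\sigma_0))$ if and only if $\sigma_0\leqslant\sigma_\alpha$, where*

$$\sigma_\alpha^{-2}:=\sup_{\Phi(w)=0}\operatorname{Re}\frac1{(z_\alpha+w)^2}.$$

*Moreover $\sqrt{12\pi}\leqslant\sigma_\alpha<\infty$. In particular, it is not elicitable on the whole lognormal family.*

*In the positive cases the score can be chosen regular, accuracy rewarding and scale invariant.*

*Proof.* Here $z_\alpha>0$. If $\operatorname{Re}\sigma>0$, then $\operatorname{Re}(-z_\alpha-\sigma)<0$, so $c_{\rm long}(\sigma)\neq0$ by Lemma 4.1. Theorem 4.1 gives a).

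The zeros of $c_{\rm short}$ are the points $z_\alpha+w$ with $\Phi(w)=0$, and they all have positive real part. By Lemma 4.1, $z_\alpha+\xi>|\eta|$ for all zeros of large modulus. So some zeros lie in $L(\infty)$, and the number (1.1) is finite and equal to $\sigma_\alpha$. For every real $a$,

$$\operatorname{Re}\frac1{(a+i\eta)^2}=\frac{a^2-\eta^2}{(a^2+\eta^2)^2}\leqslant\frac1{8\eta^2}.\tag{4.3}$$

Since $\eta^2>3\pi/2$, we get $\sigma_\alpha^2\geqslant12\pi$. Now b) follows from Theorem 4.1. □

**Remark 4.2.** By the tables of Fettis et al. (1973), the zeros of $\Phi$ nearest the origin are approximately $1.9160\pm2.8164i$, and all others have modulus above $4.8$. By (4.3) and $|\eta|>|w|/\sqrt2$, the others can only contribute values above $9.6$ to the infimum (1.1). Numerically, this gives $\sigma_\alpha\approx8.62$ for $\alpha=2.5\%$ and $\sigma_\alpha\approx8.17$ for $\alpha=1\%$.

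**Remark 4.3.** By the growth condition in Definition 2.3, the score $\Lambda(\log(y/x))$ has finite variance whenever $\sigma<\sigma_0/\sqrt2$. In case a) we have $\sigma_0=\infty$, so it has moments of all orders under every lognormal law.

The criterion is also easy to apply to other distortions.

**Example 4.1.** (Two quantiles) Let $T(F)=\lambda F^{-1}(u)+(1-\lambda)F^{-1}(v)$, with $0<u<v<1$ and $0<\lambda<1$. The zeros of $c_\nu$ are

$$\frac{\log(\lambda/(1-\lambda))+(2k+1)\pi i}{\Phi^{-1}(v)-\Phi^{-1}(u)},\qquad k\in\mathbb Z.$$

So, whatever the two levels, $T$ is elicitable on the whole lognormal family if and only if $\lambda\leqslant1/(1+e^{-\pi})\approx0.9586$.

**Example 4.2.** (Range Value-at-Risk) Let $\nu$ be uniform on $(\Phi(a),\Phi(b))$, with $a<b$ real. Then $c_\nu(\xi+i\eta)$ is a positive multiple of

$$\int_a^bf(w)e^{i\eta w}\,\mathrm dw,\qquad f(w)=e^{\xi w-w^2/2}.$$

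If $|\eta|\leqslant\pi/(b-a)$, the product of this integral with $e^{-i\eta(a+b)/2}$ has positive real part. If $\xi\geqslant b$ and $\eta\neq0$, then $f$ is strictly increasing on $[a,b]$. As in Pólya (1918), integration by parts then gives

$$\Big|\eta\int_a^bf(w)e^{i\eta w}\,\mathrm dw\Big|\geqslant f(b)-f(a)-\Big|\int_a^bf'(w)e^{i\eta w}\,\mathrm dw\Big|>0.$$

A zero in $L(\infty)$ must therefore satisfy $\pi/(b-a)<|\eta|<\xi<b$. So $T_\nu$ is elicitable on the whole lognormal family whenever $b(b-a)\leqslant\pi$. This covers the average of the quantiles between the levels $97.5\%$ and $99.5\%$. By Theorem 4.2, the property is lost if the upper level is raised to $100\%$.

At small volatilities, the positive result extends to other nonlinear functions of a normal risk factor.

**Proposition 4.1.** *Let $\nu$ satisfy (2.1). Let $h$ be entire with $|h(z)|\leqslant Ce^{C|z|^2}$, and suppose that $h$ is real and $h'>0$ on $\mathbb R$. Let $F_{\mu,\sigma}$ be the law of $h(\mu+\sigma Z)$. For every compact interval $J\subset h(\mathbb R)$ there is $\sigma_0>0$ such that $T_\nu$ has a strictly consistent, accuracy rewarding score, with forecasts in $J$, on the class*

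$$\{F_{\mu,\sigma}:\ \mu\in\mathbb R,\ 0<\sigma<\sigma_0,\ T_\nu(F_{\mu,\sigma})\in J\}.$$

*Proof.* Since $\mathbb E[e^{\delta W^2/2}]<\infty$, the function $G(\mu,\sigma)=\mathbb E[h(\mu+\sigma W)]$ is holomorphic for $\mu\in\mathbb C$ and small $|\sigma|$. For real $\mu$ and small $\sigma>0$ it equals $T_\nu(F_{\mu,\sigma})$ and is strictly increasing in $\mu$. Also $G(\mu,0)=h(\mu)$.

Write $J=h([m_0,m_1])$. By the implicit function theorem and compactness, there are $r>0$ and a bounded continuous function $g_m(\sigma)$ on $[m_0,m_1]\times\{|\sigma|<r\}$ such that

$$g_m(0)=0,\qquad G(m-g_m(\sigma),\sigma)=h(m).$$

It is holomorphic in $\sigma$ and real for real $\sigma$. Take $\sigma_0=r$, so that $L(\sigma_0)\subset\{|\sigma|<r\}$. By Remark 3.1, formula (3.4) with a common $M$ gives $\sigma_0$-losses $\ell_m$ for the functions $g_m$. They are jointly continuous and satisfy common growth bounds. Define

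$$S(h(m),h(y)):=\int_m^{m_1}\ell_v(y-v)\,\mathrm dv.$$

Under $F_{\mu,\sigma}$ the expected score is $\int_m^{m_1}\mathbb E[\ell_v(\mu+\sigma Z-v)]\,\mathrm dv$. By (3.2), the integrand has the sign of $\mu-v+g_v(\sigma)$, which is the sign of $G(\mu,\sigma)-h(v)$. So the expected score strictly decreases until $h(m)$ reaches $T_\nu(F_{\mu,\sigma})$, and strictly increases afterwards. □

The choice $h=\Phi$ gives the Vasicek distribution of credit portfolio losses. Hence, on any compact range of forecasts in $(0,1)$, CVaR is elicitable in that model with unknown default probability and unknown, sufficiently small, asset correlation.

The scores constructed here are tied to the model, and outside it they will in general elicit a different functional. We have not tried to find the least admissible $M$ in (3.4), nor studied the power of the resulting comparisons. The proofs rely on the heat equation, so they leave open whether a similar criterion holds for the gamma or Student families with unknown shape.
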